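# A sharp depth threshold for the Gaussian picture of quantum training landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of the cost function is the standard summary of a variational quantum landscape. Using it to predict learnability presupposes that the cost is roughly Gaussian with that variance, which is known for very shallow circuits and for Haar-random unitaries. We test this premise at the depths in between, for open brickwall circuits of Haar-random two-qubit gates and extensive local Hamiltonians on $N$ qubits. The premise holds up to $\log_{5/4}N$ layers and breaks down within a window of constant width. From there until the variance saturates, at about $N\log_{5/4}2$ layers, rare initializations carry the variance, and the typical cost is exponentially smaller than the standard deviation. The Gaussian law returns at a larger linear depth. We also prove that on the infinite line every local expectation value typically decays at a strictly faster exponential rate than its root mean square.

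## 1 Introduction

Variational quantum algorithms train a parametrized quantum circuit by minimizing the expectation value of a Hamiltonian. The prospects of training are usually judged from the variance of the cost over random initializations, whose decay defines barren plateaus [2, 3]. Zhang, Zhu and Wang [1] proposed to read more from this number. They divide the landscape fluctuation $\sigma$ by that of a decoupled reference landscape, and find that the resulting *relative fluctuation* (RF) predicts learnability in many examples. Their explanation rests on a *Gaussian-like condition* [1, App. C.2]: the distribution of cost values should be centered and determined by its second moment. They follow RF through the whole range of depths of a brickwall circuit.

However, the condition has been established only at the two ends of that range. Central limit theorems for shallow circuits [4, 5] need the variance of the unnormalized cost to grow with $N$. In our setting this restricts them to fewer than $\frac12\log_{5/4}N$ layers. The Gaussian limit of Ref. [6] concerns Haar-random unitaries, and recent distributional results for brickwall circuits concern output probabilities at linear or larger depth [7, 8]. In between there is reason for doubt. Replica and directed-polymer arguments predict that typical purities and correlators decay slightly faster than their averages [9, 10]. To our knowledge, this has not been proved for qubit circuits.

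In this work, we determine where the Gaussian-like condition holds, leaving open only a range of linear depths after the variance has saturated. The condition fails at a threshold that we locate up to an additive constant. It then keeps failing for essentially as long as $\sigma$ keeps decreasing. Along the way we prove the predicted gap between typical and average decay for local expectation values.

## 2 Basic setup

The circuit $\mathbf U$ acts on an open chain of $N$ qubits. It has $t\ge2$ layers of independent Haar-random two-qubit gates, placed alternately on odd and even bonds. This models the fully parametrized blocks of Ref. [1], whose depth is $D=t/2$.

The Hamiltonian is $H=\sum_j\lambda_jh_j$. The $h_j$ are distinct non-identity Pauli strings, each supported within $r$ consecutive sites. Every site lies in the support of some $h_j$, and $\Lambda^{-1}\le|\lambda_j|\le\Lambda$. The cluster, Ising and Heisenberg chains studied in Ref. [1] are all of this form. We write

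$$Y_P=\langle\mathbf 0|\mathbf U^\dagger P\,\mathbf U|\mathbf 0\rangle,\qquad C=\sum_j\lambda_jY_{h_j},\qquad V=\operatorname{Var}C,\qquad S=C/\sqrt V .$$

The mean of $C$ is zero. The landscape fluctuation is $\sigma=\sqrt V/\|\boldsymbol\lambda\|_1$. RF is $\tilde\sigma=\sqrt{2M_{\rm eff}}\,\sigma$, where $M_{\rm eff}$ is the dimension of the set of reachable states. The Gaussian-like condition asks that $S$ be approximately standard normal. Set

$$\kappa=\tfrac45,\qquad t_1=\log_{5/4}N,\qquad t_2=N\log_{5/4}2\approx3.11N .$$

Positive constants $c$ and $K$ may change from line to line. They, and the constants implied by $\asymp$, depend only on $r$, $\Lambda$ and a fixed $\epsilon\in(0,1)$. We take $N$ large.

## 3 Gaussian-like condition

**Theorem 1.** *On the open chain the following hold.*

*(a) For $t\le1.05\,t_1$ there is a number $\alpha\in(0,1)$ with*
$$\frac{\alpha}{1-\alpha}\asymp\kappa^{\,t-t_1}$$
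*such that the Lévy distance between the law of $S$ and $\mathcal N(0,\alpha)$ tends to zero as $N\to\infty$, uniformly in $t$ and $H$.*

*(b) For $t_1\le t\le(1-\epsilon)t_2$,*
$$\mathbb E|S|\le Ke^{-c(t-t_1)} .$$

*(c) There is an absolute constant $K_0$ such that, for $t\ge K_0N$, the law of $S$ is within $KN^{-1/2}$ of $\mathcal N(0,1)$ in total variation.*

*In particular, for depths $t\le(1-\epsilon)t_2$, $S$ converges to $\mathcal N(0,1)$ if and only if $t-t_1\to-\infty$.*

The threshold $t_1$ is where the terms near the ends of the chain take over the variance. The failure itself does not require a boundary.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, on the infinite line, every non-identity Pauli string $h$ within $r$ consecutive sites satisfies*
$$\mathbb EY_h^2\asymp\kappa^{2t}t^{-1/2},\qquad \mathbb E|Y_h|\le K\kappa^te^{-c_0t}.$$
*On a ring of even length, $S$ converges to $\mathcal N(0,1)$ for $t\le1.05\,t_1$, while $\mathbb E|S|\le K\sqrt N e^{-ct}$ for all $t\le N/3$.*

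The proofs are in Appendices A and B. They follow the two fronts of a Heisenberg-evolved operator, whose averaged motion is known [11, 12]. An expectation value is dominated by histories in which the fronts stay close together, and two estimates control the fluctuations of that contribution.

The first reweights the gates near the fronts so that they entangle slightly more than Haar gates. The reweighting costs less than it reduces the second moment, which gives the gap $c_0$. Here we adapt the change of measure of Lacoin [15] and the block argument of Comets and Vargas [14] from positive polymer weights to signed quantum amplitudes.

The second is a fourth-moment bound from an exact calculation on one gate. It is just strong enough to keep the bulk of the chain Gaussian beyond $t_1$.

## 4 Consequences

### 4.1 Evolution with depth

By Lemma S4, for $t\le(1-\epsilon)t_2$,
$$V\asymp(N\kappa^{2t}+\kappa^t)\,t^{-1/2}.$$
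For $t\ge(1+\epsilon)t_2$, the variance is at most a constant times its Haar value. So Theorem 1(b) covers essentially the whole decay of $\sigma$ beyond logarithmic depth. There, Hölder's inequality gives $\mathbb ES^4\ge(\mathbb E|S|)^{-2}$, and the kurtosis grows exponentially.

### 4.2 Relative fluctuation

The circuit can prepare all product states, so $2N\le M_{\rm eff}\le8Nt$. At the threshold, therefore, $\tilde\sigma=N^{-1+o(1)}$. Before saturation, the Gaussian-like condition holds whenever $\tilde\sigma\ge N^{-1+\epsilon}$ and fails whenever $\tilde\sigma\le N^{-1-\epsilon}$. For these circuits, the premise of Ref. [1] is valid near the proposed boundary $\tilde\sigma=1$, but far below it RF overstates the typical fluctuation.

Clifford sampling cannot locate the threshold. With random Clifford gates each $Y_P$ is $0$ or $\pm1$, so $\Pr[C\ne0]\le KV$. This already tends to zero at $t=t_1/2$.

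### 4.3 Gradients

Let $\nabla C$ collect the derivatives along the 15 Pauli directions at each gate. By the parameter-shift rule, each derivative is half the difference of two variables distributed as $C$. Hence $\mathbb E\|\nabla C\|\le8Nt\,\mathbb E|C|$. The Poincaré inequality on a product of copies of $\mathrm{SU}(4)$ gives $\mathbb E\|\nabla C\|^2\ge cV$. For $K\log N\le t\le(1-\epsilon)t_2$, Theorem 1(b) then yields
$$\mathbb E\|\nabla C\|\le e^{-ct}\big(\mathbb E\|\nabla C\|^2\big)^{1/2}.$$
A typical barren plateau is thus exponentially flatter than the gradient variance indicates.

## 5 Discussion

The second moment describes the cost distribution of a brickwall circuit up to $\log_{5/4}N$ layers, and again at large linear depth. Between $t_1$ and saturation it describes rare initializations. The depth $t_1$ is also the leading-order anticoncentration depth of these circuits [13].

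The results are asymptotic. Our constant $c_0$ is very small, and the true gap is expected to be small for Haar gates [9, 10], so there is no conflict with the numerical observations of Ref. [1]. We do not treat the range $(1-\epsilon)t_2<t<K_0N$. On the ring we locate the threshold only up to a constant factor. Finally, the variance is the same for all local 2-designs but the distribution is not, and our proofs use Haar gates.

## Appendix A. Preliminaries

### A.1 Pauli trajectories

Number the layers $s=1,2,\dots$ from the output towards the input. Each layer partitions the sites into *cells* of two sites, apart from single-site cells at an end. We put Haar one-qubit gates on the latter, which does not change the law of the circuit. We also use the circuit on the line $\mathbb Z$ and on the half-line $\{1,2,\dots\}$.

Write $O_s=\sum_Po_P(s)P$ for the evolution of a string $h$ through the first $s$ layers in this order. Each gate acts on the coefficients by a real orthogonal matrix $\mathsf R(U)$. Expanding the matrix products expresses $Y_h$ as a sum over trajectories $\gamma=(P_0=h,P_1,\dots,P_t)$. Only trajectories whose last string consists of $I$ and $Z$ contribute, and we say that these *survive*.

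For a fixed set $\mathcal A$ of trajectories, let $Y_{\mathcal A}$ be the corresponding partial sum. Then
$$\mathbb EY_{\mathcal A}^2=\Pr[\gamma\in\mathcal A,\ \gamma\text{ survives}].\tag{A1}$$
The probability refers to the Markov chain that replaces each non-identity cell by a uniformly random non-identity one. This follows from the twirling formula [1, Lemma S1], since the product of two amplitudes averages to zero at the first layer where their trajectories differ. Likewise $\mathbb EY_PY_{P'}=0$ for $P\ne P'$.

**Lemma S1.** *There is a bounded real function $\xi$ on $\mathrm U(4)$ with mean zero and the following property. Let $\delta>0$ be small, and draw any chosen gates from the density $1+\delta\xi$. Then (A1) still holds, provided a non-identity string $P$ on such a cell moves to the non-identity string $P'$ with probability $(1+\delta)/15-\delta\,\mathbf 1[P=P']$.*

*Proof.* Products of two entries of $\mathsf R(U)$ span a finite-dimensional space of functions containing the constants. By the Riesz representation theorem, it contains a function $\xi$ with $\mathbb E[\xi F]=\mathbb EF-F(I)$ for every $F$ in the space. So $\mathbb E\xi=0$, and the density $1+\delta\xi$ has the second moments of $(1+\delta)\,\mathrm{Haar}-\delta\,\mathrm{Id}$. The derivation of (A1) is unchanged. ∎

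We call such gates *tilted*.

### A.2 Fronts

On the line, the *endpoints* of a string are $z=(a,b)$, its first and last non-identity sites, and $|z|=b-a+1$. On the half-line we record only $z=b$ and put $|z|=b$. Let $f$ be the number of recorded endpoints, so $f=2$ or $1$. Let $\mathcal C_z$ be the set of strings with endpoints $z$. A uniform member of $\mathcal C_z$ survives with probability at most $2^{-|z|}$.

At time $s$, the *right front* $R_s$ is the right end of the cell of layer $s+1$ that contains $b$. The left front $L_s$ is defined symmetrically. The *width* is $w_s=R_s-L_s+1$ on the line and $w_s=R_s$ on the half-line. Thus $|z_s|\le w_s\le|z_s|+2$.

**Lemma S2.** *With or without tilted gates, the endpoints form a Markov chain. If $P_0$ is uniform on $\mathcal C_{z_0}$, then $P_s$ is uniform on $\mathcal C_{z_s}$ given $z_0,\dots,z_s$. For a fixed initial string and any event $\mathcal B$ determined by the endpoint history,*
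$$\Pr[\mathcal B,\ \gamma\text{ survives}]\le4|\mathcal C_{z_0}|\;\mathbb E[2^{-w_t};\mathcal B].\tag{A2}$$

*Proof.* The kernel of a layer is a signed combination of kernels in which each cell is either resampled or left alone. Resampling a cell that contains no recorded endpoint preserves both $z$ and the uniform law on $\mathcal C_z$. Resampling a cell that contains an endpoint makes that cell uniform on its non-identity strings, independently of the rest. The new endpoints then have a law depending only on $z$, and the uniform law on $\mathcal C_z$ becomes a mixture of uniform laws on such sets. This proves the first two claims. For (A2), bound a point mass by $|\mathcal C_{z_0}|$ times the uniform law. ∎

Each front moves by exactly one site per layer. Call a step *regular* if the recorded endpoints lie in distinct two-site cells. For Haar gates, each front then independently advances outwards with probability $4/5$ and retreats with probability $1/5$. Hence $\mathbb E\,2^{-\Delta w}=\kappa^f$.

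There are two *exceptional* steps.

- On the line, both endpoints may share a cell. The width stays fixed with probability $2/5$ and otherwise grows by two, so $\mathbb E\,2^{-\Delta w}=11/20<\kappa^2$.
- On the half-line, the endpoint may lie in the cell $\{1\}$. Then $2^{-\Delta w}=1/2<\kappa$.

**Lemma S3.** *For Haar gates, let $\mathcal D$ be the event that some front is displaced by at least $m$ within $\ell$ steps. For $0\le\eta\le1/10$,*
$$\mathbb E[2^{-w_\ell};\mathcal D]\le4\cdot2^{-w_0}\kappa^{f\ell}e^{-\eta m+\eta^2\ell/2}.$$

*Proof.* The process $2^{-w_s}e^{\pm\eta R_s}(\kappa^f\cosh\eta)^{-s}$ is a supermartingale. Regular steps give equality. Exceptional steps are covered by $\frac{11}{20}e^{1/10}<\kappa^2$ and $\frac12e^{1/10}<\kappa$. The same holds for $L_s$. Stop at the first displacement by $m$ in a given direction, and use the case $\eta=0$ for the remaining steps. Summing over the at most four choices of front and direction gives the claim. ∎

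### A.3 The variance

The next estimate is a direct use of the domain-wall calculation of Ref. [11].

**Lemma S4.** *Let $h$ be a non-identity string within $r$ consecutive sites of the open chain. Let $d$ be the number of sites between its support and the nearer end. Then*
$$\mathbb EY_h^2\le K\big[\kappa^{2t}t^{-1/2}+(d+1)2^{-d}\kappa^tt^{-1/2}+2^{-N}\big].\tag{A3}$$
*If $d>t$, then $\mathbb EY_h^2\asymp\kappa^{2t}t^{-1/2}$. If $d=0$, then $\mathbb EY_h^2\ge c\,\kappa^tt^{-1/2}$.*

*Proof.* For an interval $I$, let $\rho_I$ be the reduced output state and put
$$G(I)=\mathbb E\operatorname{tr}\rho_I^2-2^{-|I|}=2^{-|I|}\sum_{P}\mathbb EY_P^2 ,$$
where $P$ runs over non-identity strings on $I$. A gate with exactly one site in $I$ maps the two-copy swap on $I$ to $2/5$ times the sum of the swaps on $I\cup\text{cell}$ and $I\setminus\text{cell}$. Other gates fix it. The function $2^{-|I|}$ obeys the same recursion, so
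$$G(I)=\mathbb E\big[\kappa^{J}(1-2^{-|I_t|})\big].$$
Here each boundary cut of $I_s$ takes a simple random walk step whenever a gate straddles it, and $J$ is the total number of steps. A cut stops at position $0$ or $N$. Both stop if the interval becomes empty.

*Upper bound.* Take $I$ to be the smallest interval containing the support of $h$. After the first layer the cuts are at $x<y\le x+r+2$, and every cut strictly inside the chain moves in each of the remaining $t-1$ layers. Couple the cuts to independent free walks. We use two standard facts about a walk started at $x$. Its hitting time $T$ of zero satisfies $\mathbb E\kappa^T=2^{-x}$, and $\Pr[T>t-1]\le Kx/\sqrt t$. A nonempty final interval can arise in three ways.

- Neither cut reaches an end. The walks must not meet, so the contribution is at most $K\kappa^{2t}t^{-1/2}$. This is the only case if $d>t$.
- Only the left cut reaches its end. The right walk must avoid zero, so the contribution is at most $K2^{-x}\kappa^ty\,t^{-1/2}$. The mirror case is the same.
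- Both reach their ends. The contribution is at most $2^{-x}2^{-(N-y)}\le K2^{-N}$.

*Lower bounds.* Choose a site $i$ in the support of $h$, taking an end site if $d=0$. In each layer, with probability at least $15^{-r}$, every non-identity cell outputs a single $Z$ on its site nearest to $i$. Within $r$ layers this produces $Z_i$. It also gives a constant lower bound when $t\le r+1$.

For larger $t$ it therefore suffices to treat $Z_i$, for which $\mathbb EY_{Z_i}^2=\frac23G(\{i\})$. The interval remains nonempty with probability at least $ct^{-1/2}$. Moreover $J\le2t$, and $J\le t$ if $i$ is an end site. ∎

Call a term a *bulk* term if $d>t$, and an *edge* term otherwise. Split $C=C_B+C_E$ and $V=V_B+V_E$ accordingly. A bulk term has the same law as on the line, and there are at most $Kt$ edge terms. For $t\le(1-\epsilon)t_2$, Lemma S4 gives
$$V_E\asymp\kappa^tt^{-1/2},\qquad V_B\le KN\kappa^{2t}t^{-1/2}.\tag{A4}$$
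The bound on $V_B$ is tight up to a constant when $t\le N/10$.

## Appendix B. Theorems and proofs

### B.1 Typical values

**Lemma S5.** *There are absolute constants $c_0,K>0$ such that, on the line or half-line, every fixed set $\mathcal A$ of trajectories starting from a string with endpoints $z_0$ satisfies*
$$\mathbb E|Y_{\mathcal A}|\le K\big(|\mathcal C_{z_0}|\,2^{-|z_0|}\big)^{1/2}\kappa^{ft/2}e^{-c_0t}.$$

*Proof.* **Step 1: tilting all two-qubit gates.** Call the right endpoint *inner* if $b=R-1$ and *outer* if $b=R$, and likewise on the left. An advance leaves the endpoint inner, and a retreat leaves it outer. The identity gate makes an inner endpoint retreat and an outer one advance.

By Lemma S1, in a regular step the retreat probability is $(1-4\delta)/5$ from the inner state and $(1+\delta)/5$ from the outer state. Weight a retreat by $2$ and an advance by $1/2$. The weighted transition matrix on (inner, outer) is
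$$\frac\kappa2\begin{pmatrix}1+\delta&1-4\delta\\1-\delta/4&1+\delta\end{pmatrix}.$$
It has the positive eigenvector $\phi=(\sqrt{1-4\delta},\sqrt{1-\delta/4})$, with eigenvalue
$$\frac\kappa2\Big(1+\delta+\sqrt{(1-4\delta)(1-\delta/4)}\Big)\le\kappa\Big(1-\frac{9\delta}{16}\Big).$$

Multiply $2^{-w}$ by one factor $\phi$ for each front. In a regular step, the expectation of this function contracts by a factor at most $\kappa^f(1-9\delta/16)$. For small $\delta$ the same holds in exceptional steps. Indeed, the inequalities in Section A.2 are strict, and both the tilt and $\phi$ change them only by $O(\delta)$. Over $\ell$ steps we obtain
$$\mathbb E_{\rm tilted}\,2^{w_0-w_\ell}\le K\kappa^{f\ell}e^{-9\delta\ell/16}.\tag{B1}$$

**Step 2: tilting one block.** Let $\ell$ be a large even integer. Put $m=\ell^{3/4}$ and $\delta=\beta/m$, with $\beta$ a small absolute constant. Given initial endpoints $z$, tilt only those gates in the next $\ell$ layers that lie within distance $m+2$ of an initial front. Let $g_z$ be the product of their densities, and let $p(z,z')$ be the resulting $\ell$-step transition probability.

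At most $Km\ell$ gates are tilted, and $\mathbb E(1+\delta\xi)^{-1}\le1+K\delta^2$. Therefore
$$\mathbb E g_z^{-1}\le\exp(K_1\beta^2\ell^{1/4})$$
for an absolute constant $K_1$. Fix $\beta=1/(4K_1)$.

Outside the event $\mathcal D$ of Lemma S3, the fronts meet no untilted two-qubit gate, so (B1) applies. On $\mathcal D$, each endpoint transition has at most $(1+\delta)^2$ times its Haar probability. Applying Lemma S3 with $\eta=m/\ell$ gives
$$\sum_{z'}p(z,z')\,2^{w(z)-w(z')}\le K\kappa^{f\ell}\Big(e^{-9\beta\ell^{1/4}/16}+e^{2\beta\ell^{1/4}-\ell^{1/2}/2}\Big).$$
At most $(2\ell+1)^2$ values of $z'$ occur. By Cauchy–Schwarz, for large $\ell$,
$$\sum_{z'}\Big[p(z,z')\,2^{w(z)-w(z')}\,\mathbb Eg_z^{-1}\Big]^{1/2}\le K(2\ell+1)\kappa^{f\ell/2}e^{-\beta\ell^{1/4}/8}\le\tfrac12\kappa^{f\ell/2}.\tag{B2}$$
Fix such an $\ell$. It does not depend on $z$.

**Step 3: joining blocks.** Write $t=n\ell+u$ with $0\le u<\ell$. Partition $\mathcal A$ according to the endpoints $\pi=(y_0,\dots,y_n)$ at times $0,\ell,\dots,n\ell$, where $y_0=z_0$. Let $Y_\pi$ be the partial sums.

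For each fixed $\pi$, let $g_\pi$ be the product of the densities $g_{y_{k-1}}$, the $k$-th acting on block $k$. This is a product density on the gates. Lemmas S1 and S2 give
$$\mathbb E[Y_\pi^2g_\pi]\le4|\mathcal C_{z_0}|\,2^{-w(y_n)}\prod_{k=1}^np(y_{k-1},y_k),$$
because the last $u$ Haar layers do not increase $\mathbb E2^{-w}$. Now use
$$\mathbb E|Y_{\mathcal A}|\le\sum_\pi\big(\mathbb E[Y_\pi^2g_\pi]\big)^{1/2}\big(\mathbb Eg_\pi^{-1}\big)^{1/2}.$$
The last expectation factorizes over blocks. Summing successively over $y_n,\dots,y_1$ with (B2) gives the bound
$$2\big(|\mathcal C_{z_0}|2^{-w_0}\big)^{1/2}\big(\tfrac12\kappa^{f\ell/2}\big)^n.$$
This proves the lemma with $c_0=(\ln2)/\ell$. ∎

**Lemma S6.** *On the open chain, $\mathbb E|C_E|\le Ke^{-ct}\sqrt{V_E}$ for $t\le(1-\epsilon)t_2$.*

*Proof.* By (A4), and since there are at most $Kt$ edge terms, it suffices to show that each satisfies $\mathbb E|Y_h|\le K\kappa^{t/2}e^{-ct}$. Note that $2^{-N}=\kappa^{t_2}\le\kappa^{(1+\epsilon)t}$.

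Fix $\zeta\in(0,1/10)$ with $2^{\zeta}\le\min(e^{c_0},\kappa^{-\epsilon/4})$. If $d>\zeta t$, the desired bound follows from (A3).

Otherwise, by reflection, we may assume that $h$ has right endpoint $b\le\zeta t+r<N$. Write $Y_h=Y'+Y''$, where $Y'$ sums the trajectories that never occupy site $N$. These trajectories have the same amplitudes as on the half-line. Since $|\mathcal C_b|\le4^b$, Lemma S5 gives
$$\mathbb E|Y'|\le K2^{b/2}\kappa^{t/2}e^{-c_0t}.$$

For $Y''$, use (A1) and bound the initial point mass by $4^b$ times the uniform law on $\mathcal C_b$. By Lemma S2, when the string first occupies site $N$ it is uniform on $\mathcal C_N$. That law is at most $4/3$ times the uniform law on all $4^N$ strings. The latter is stationary and has survival probability $2^{-N}$. Hence
$$\mathbb EY''^2\le\tfrac43\,4^b2^{-N}.$$
The choice of $\zeta$ makes both parts small enough. ∎

### B.2 A fourth-moment bound

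On the line, define $W_s=\sum_Po_P(s)^2\,2^{-w(P)}$, with the width taken at time $s$.

**Lemma S7.** $\mathbb EW_t^2\le(199/280)^{2t}$.

*Proof.* **One gate.** Let $O$ be a traceless Hermitian two-qubit operator, and let $\tau=\frac14\operatorname{tr}$. Let $\nu$ be the sum of the squared coefficients of $U^\dagger OU$ on the three strings supported on one specified qubit. Then $\mathbb E\nu=\tau(O^2)/5$.

The function $\mathbb E\nu^2$ is a conjugation-invariant quartic form in $O$, so it equals $A\,\tau(O^2)^2+B\,\tau(O^4)$. Two evaluations determine the coefficients.

- Give $O$ independent standard Gaussian Pauli coefficients. Then $\mathbb E\nu^2=3\cdot5$ and $\mathbb E\tau(O^2)^2=15\cdot17$. Wick's formula gives $\mathbb E\tau(O^4)=2\cdot15^2-15$. Thus $255A+435B=15$.
- Take $O=4|\psi\rangle\langle\psi|-I$, so that $\tau(O^2)=3$ and $\tau(O^4)=21$. Now $\nu$ is the squared Bloch length of one qubit of a Haar two-qubit state. That Bloch vector is uniform in the unit ball, so $9A+21B=3/7$.

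Therefore
$$\mathbb E\nu^2=\frac{5\tau(O^2)^2-\tau(O^4)}{56}\le\frac{\tau(O^2)^2}{14}.$$

On the 15 non-identity strings of a front cell, let $F$ be the diagonal matrix equal to $2$ on the three retreating strings and $1/2$ on the rest. For a real unit vector $x$ we have $\langle\mathsf Rx,F\mathsf Rx\rangle=(1+3\nu)/2$. Hence
$$\mathbb E\langle\mathsf Rx,F\mathsf Rx\rangle^2\le\frac14\Big(1+\frac65+\frac9{14}\Big)=\frac{199}{280}.\tag{B3}$$
By Minkowski's inequality, (B3) remains true when $x$ has a further tensor factor on which $\mathsf R$ and $F$ act trivially.

**One layer.** Condition on $O_s$ and split it into components $x$ according to $(L_s,R_s)$. The next layer preserves these mutually orthogonal sectors. In a sector of width $w$ with two distinct front cells, the contribution to $W_{s+1}$ is $2^{-w}$ times the quadratic form of $F\otimes F$ on the rotated component. Interior gates do not affect this form.

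Apply (B3) to the right gate, conditionally on the left gate, and then to the left gate. The $L^2$ norm of the contribution is at most $\frac{199}{280}2^{-w}\|x\|^2$.

In a one-cell sector, the weight is $1$ on six strings and $1/4$ on nine. Jensen's inequality bounds the corresponding normalized second moment by $(6+9/16)/15=7/16$, which is less than $(199/280)^2$.

Summing over sectors with Minkowski's inequality gives
$$\mathbb E[W_{s+1}^2\mid O_s]\le(199/280)^2W_s^2.$$
Finally, $W_0\le1$. ∎

### B.3 Normal approximation

We use the integration-by-parts form of Stein's method [16, 17]. For each site $i$ and each Pauli matrix $Q$, let $\partial_{i,Q}$ differentiate a function of the output state along $e^{-\mathrm i\theta Q_i/2}$. These rotations preserve the law of the state, so derivatives have mean zero.

If $h$ has weight $|h|$, then $\sum_{i,Q}\partial_{i,Q}^2Y_h=-2|h|Y_h$. Define
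$$\widehat C=\sum_j\frac{\lambda_jY_{h_j}}{2|h_j|},\qquad\Gamma=\sum_{i,Q}\partial_{i,Q}C\;\partial_{i,Q}\widehat C .$$
Integration by parts gives $\mathbb E[C\varphi(C)]=\mathbb E[\varphi'(C)\Gamma]$ for continuously differentiable $\varphi$. In particular, $\mathbb E\Gamma=V$. For a continuous test function with values in $[0,1]$, the solution of Stein's equation has derivative bounded by $2$ [18, Lemma 2.4]. Hence
$$d_{\rm TV}\big(S,\mathcal N(0,1)\big)\le2\,\mathbb E|\Gamma-\mathbb E\Gamma|/V.\tag{B4}$$

The variable $\Gamma$ is a sum of at most $KN$ products $Y_PY_{P'}$ with bounded coefficients. The strings $P,P'$ have the supports of two overlapping terms of $H$, and each string occurs at most $K$ times. All of this also applies to any sub-sum of $H$.

**Lemma S8.** *Uniformly for $t\le1.05\,t_1$, the variable $C_B/\sqrt{V_B}$ converges to $\mathcal N(0,1)$ in total variation.*

*Proof.* Apply (B4) to the bulk terms. Put $m=(\ln N)^{3/4}$ and $\omega=r+2+2m$. Split each $Y_P=Y_P^{\rm n}+Y_P^{\rm w}$ according to whether the final width is at most $\omega$ or larger.

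A larger width requires some front to move by at least $m$. Equations (A1) and (A2), with Lemma S3 at $\eta=(\ln N)^{-1/2}$, give
$$\mathbb E(Y_P^{\rm w})^2\le K\kappa^{2t}e^{-(\ln N)^{1/4}} .$$

The light cone contains at most $(2t+r)2^\omega$ surviving strings of width at most $\omega$. By Cauchy–Schwarz, $(Y_P^{\rm n})^2\le(2t+r)4^\omega W_t$. Lemma S7 then gives
$$\mathbb E(Y_P^{\rm n})^4\le N^{o(1)}(199/280)^{2t}.$$

Let $\Gamma'$ be $\Gamma$ with every $Y_P$ replaced by $Y_P^{\rm n}$. Since $V_B\ge cN\kappa^{2t}t^{-1/2}$, Cauchy–Schwarz yields
$$\frac{\mathbb E|\Gamma-\Gamma'|}{V_B}\le K\sqrt t\,e^{-(\ln N)^{1/4}/2}\longrightarrow0 .$$
Summands of $\Gamma'$ with disjoint light cones are independent, so each is correlated with at most $Kt$ others. Thus
$$\frac{\operatorname{Var}\Gamma'}{V_B^2}\le N^{-1+o(1)}\rho^t,\qquad\rho=\Big(\frac{199}{280}\Big)^2\Big(\frac54\Big)^4<1.234 .$$
This tends to zero because $1.234^{1.05}<5/4$. The claim follows from $\mathbb E|\Gamma-\mathbb E\Gamma|\le2\mathbb E|\Gamma-\Gamma'|+(\operatorname{Var}\Gamma')^{1/2}$. ∎

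### B.4 Proofs of the theorems

*Proof of Theorem 1.* **(a)** Put $\alpha=V_B/V$. By (A4), $\alpha/(1-\alpha)\asymp N\kappa^t=\kappa^{t-t_1}$. Write
$$S=\sqrt\alpha\,\frac{C_B}{\sqrt{V_B}}+\frac{C_E}{\sqrt V}.$$
Lemma S8 handles the first term. The second tends to zero in $L^1$. For $t\le t_1/2$ its second moment is $1-\alpha\le KN^{-1/2}$, and for $t>t_1/2$ Lemma S6 applies.

**(b)** By (A4) and Lemma S6,
$$\mathbb E|S|\le\sqrt{V_B/V_E}+\mathbb E|C_E|/\sqrt{V_E}\le K\kappa^{(t-t_1)/2}+Ke^{-ct}.$$

**(c)** We use the spectral gap of brickwall circuits. There is an absolute $\Delta>0$ such that, for $k\le4$, the $k$-th moment operator of $t$ layers is within $e^{-\Delta\lfloor t/2\rfloor}$ of the Haar moment operator in operator norm. This follows from Ref. [20, Theorem 4.1]; gaps for fixed $k$ go back to Ref. [19].

Let $q=2^N$. The mean of a product of at most four Pauli expectation values therefore differs from its Haar value by at most $q^2e^{-\Delta\lfloor t/2\rfloor}$. For $t\ge K_0N$ this is at most $q^{-3}$.

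For a Haar state,
$$\mathbb E|\psi\rangle\langle\psi|^{\otimes k}=\frac{\sum_{\pi\in S_k}\pi}{q(q+1)\cdots(q+k-1)}.$$
Against four traceless strings, only the three pairings and the six 4-cycles contribute. Consequently, for the circuit,
$$\operatorname{Cov}(Y_{P_1}Y_{P_2},Y_{P_3}Y_{P_4})=q^{-2}\big(\delta_{P_1P_3}\delta_{P_2P_4}+\delta_{P_1P_4}\delta_{P_2P_3}\big)+O(q^{-3}).$$
It follows that $\operatorname{Var}\Gamma\le K(Nq^{-2}+N^2q^{-3})$, while $V\ge cN/q$. Now apply (B4).

For the final assertion, (a) gives convergence when $t-t_1\to-\infty$. Otherwise, along some subsequence, $t-t_1$ is bounded or tends to $+\infty$. In the first case $\alpha$ stays away from $1$. In the second, $S\to0$ by (b). ∎

*Proof of Theorem 2.* The estimates on the line are Lemma S4 with $d>t$ and Lemma S5 with $f=2$. On a ring with $t\le N/3$, no light cone wraps around, so each term has its law on the line. Thus $V\asymp N\kappa^{2t}t^{-1/2}$ and $\mathbb E|C|\le KN\kappa^te^{-c_0t}$, which gives the bound on $\mathbb E|S|$. The proof of Lemma S8 applies to the entire cost and gives the Gaussian limit. ∎
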